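\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[numbers,sort,square]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\naive}{na\"ive Bayes}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sign}{sign}

\title{Submodularity of Feature Cross Search via Influences}
\author{Claude}
\date{Autonomous unpublished manuscript}

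\begin{document}
\maketitle

\begin{abstract}
Chen, Esfandiari, Fu, Mirrokni, and Yu proved that the best Area Under the Curve (AUC) attainable from a set of features is a monotone submodular function of that set, provided that the features are independent given the label. Their argument passes through a reduction to Bernoulli measures, a kernel matrix, and Bochner's theorem.

We give a short and elementary proof. The normalized AUC of a set of features is half the expected absolute change in one fixed function, the likelihood ratio of \emph{all} the features, when that set is resampled. Thresholding the likelihood ratio turns this quantity into a non-negative combination of influences of Boolean functions. Monotonicity and submodularity then follow together from the textbook formulas for the variance.
\end{abstract}

\section{Introduction}

Crossing features is a standard way to strengthen a linear model. Several categorical columns are replaced by one column that records the tuple of their values, and the model may then score each tuple freely. For example, if the label is the parity of two bits, no linear classifier on the bits is always correct, but one on their cross is. Feature cross search asks which $k$ of $n$ columns to cross in order to maximize the normalized \emph{Area Under the Curve (AUC)}.

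Chen, Esfandiari, Fu, Mirrokni, and Yu~\cite{chen2021} formulated this problem and showed, by a short reduction from densest $k$-subgraph, that it is hard to approximate in general. Their main theorem is a separate, positive result: under the \naive\ assumption the objective is monotone submodular, so greedy selection is a $(1-1/e)$-approximation. Their proof, the only one we know of in the literature, takes several pages of calculation and ends with an explicit inverse Fourier transform.

In this paper, we prove the same theorem by showing that the objective measures the \emph{influence} of the selected columns on the likelihood ratio. Influence is well known to be submodular~\cite{fischer2004}, for a reason that fits in one displayed line. We include that line, so the proof is self-contained.

Section~\ref{sec:results} states the results and outlines the argument. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:maximum-auc} expresses the maximum AUC as a total variation distance, and Section~\ref{sec:commutator} contains the new proof. Section~\ref{sec:related} traces the ingredients to earlier work, and Section~\ref{sec:conclusion} concludes.

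\subsection{Problem Statement and Our Contributions}\label{sec:results}

We follow the setting of~\cite{chen2021}. Let $U$ be a set of $n$ features. Feature $a$ is a random variable $X_a$ with values in a finite set $V_a$, and the label $C\in\{0,1\}$ takes each value with positive probability. For $A\subseteq U$, put $V_A=\prod_{a\in A}V_a$ and $X_A=(X_a)_{a\in A}$, and let $P_i^A$ be the law of $X_A$ given $C=i$. We abbreviate $P_i^{\{a\}}$ to $P_i^a$. The set $V_\emptyset$ is a single point.

\begin{definition}[AUC and maximum AUC]\label{def:auc}
Let $X^+\sim P_1^A$ and $X^-\sim P_0^A$ be independent. For a score $\sigma:V_A\to\bR$, set
\[
\auc_\sigma(A)=\Pr[\sigma(X^+)>\sigma(X^-)]+\tfrac12\Pr[\sigma(X^+)=\sigma(X^-)]\,,
\]
and let $\auc^*(A)=\sup_\sigma\auc_\sigma(A)$.
\end{definition}

The task is to maximize the normalized value $2\auc^*(A)-1$ over $|A|\le k$. This value has a closed form, which we rederive in Section~\ref{sec:maximum-auc}.

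\begin{observation}[{\cite[Observation~1]{chen2021}}]\label{obs:auc-tv}
For every $A\subseteq U$, we have $2\auc^*(A)-1=F(A)$, where
\begin{equation}\label{eq:F}
F(A)=d_{TV}(P_1^A\times P_0^A,\,P_0^A\times P_1^A)
=\frac12\sum_{y,z\in V_A}\bigl|P_1^A(y)P_0^A(z)-P_0^A(y)P_1^A(z)\bigr|\,.
\end{equation}
\end{observation}

Chen et al.\ call $F(A)$ the total variation of the \emph{commutator} of $P_1^A$ and $P_0^A$. Their hypothesis and main theorem are as follows.

\begin{assumption}[Na\"ive Bayes]\label{asm:nb}
For all $A\subseteq U$ and $i\in\{0,1\}$, we have $P_i^A=\bigtimes_{a\in A}P_i^a$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~3]{chen2021}}]\label{thm:main}
If Assumption~\ref{asm:nb} holds, then $\auc^*:2^U\to\bR$ is monotone and submodular.
\end{theorem}

Nemhauser, Wolsey, and Fisher~\cite{nemhauser1978} proved that for a monotone submodular $f$ with $f(\emptyset)=0$, starting from $\emptyset$ and adding an element of largest marginal gain $k$ times gives value at least $(1-1/e)\max_{|A|\le k}f(A)$. Taking $f=2\auc^*-1$ recovers the algorithmic guarantee.

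\begin{corollary}[{\cite[Corollary~4]{chen2021}}]
If Assumption~\ref{asm:nb} holds, then greedy selection is a $(1-1/e)$-approximation for feature cross search and evaluates $\auc^*$ at most $nk$ times.
\end{corollary}

The substance of Theorem~\ref{thm:main} is the following statement about product measures.

\begin{proposition}[{\cite[Proposition~5]{chen2021}}; proof in Section~\ref{sec:commutator}]\label{prop:tv}
For each $a$ in a finite set $U$, let $P_0^a$ and $P_1^a$ be arbitrary probability measures on a finite set $V_a$, and put $P_i^A=\bigtimes_{a\in A}P_i^a$. Then the function $F$ in~\eqref{eq:F} is monotone and submodular.
\end{proposition}

Our contribution is a new proof of this proposition. The obstacle is that each set $A$ has its own optimal score, the likelihood ratio $L_A=P_1^A/P_0^A$, so the four terms of the submodular inequality involve four different rankings. We remove the obstacle by multiplying by the likelihood ratio of the \emph{unselected} features. This factor has mean one, so it leaves $F(A)$ unchanged, and it turns every $L_A$ into the same function $L=L_U$. The outcome is the identity
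\begin{equation}\label{eq:main}
F(A)=\int_0^\infty \Inf_{\indi{L>t}}(A)\,dt\,,
\end{equation}
valid when $P_0^U$ has full support. Here $\Inf_g(A)$ is the influence of the coordinates $A$ on $g$ under $P_0^U$. Each integrand is monotone submodular in $A$, and hence so is $F$.

By comparison, the proof of submodularity in~\cite{chen2021} uses involution equivalence to reduce to Bernoulli measures, cancels the terms of measure zero, reparametrizes the rest as a quadratic form, and shows by Fourier analysis that this form is positive semi-definite. Monotonicity is proved separately. Here zero probabilities are handled by continuity, and the other steps do not arise.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Observation~\ref{obs:auc-tv} gives $\auc^*=(1+F)/2$, and Assumption~\ref{asm:nb} lets us apply Proposition~\ref{prop:tv} to $F$.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

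\subsection{Influence of a Set of Coordinates}\label{sub:influence}

Fix a product probability measure $\mu$ on $V_U$, and let $Y,Z\sim\mu$ be independent. Write $Y^A=(Z_A,Y_{U\setminus A})$ for the vector $Y$ with its coordinates in $A$ resampled.

\begin{definition}[Influence]
The influence of $A\subseteq U$ on $g:V_U\to\bR$ is
\[
\Inf_g(A)=\tfrac12\,\bE\bigl[(g(Y)-g(Y^A))^2\bigr]\,.
\]
\end{definition}

Let $\|g\|^2=\bE[g(Y)^2]$. Let $E_A$ be the linear operator that averages out the coordinates in $A$, that is, $(E_Ag)(y)=\bE[g(Z_A,y_{U\setminus A})]$, and write $E_a$ for $E_{\{a\}}$. Because $\mu$ is a product measure, the order of averaging is irrelevant:
\begin{equation}\label{eq:commute}
E_aE_A=E_AE_a=E_{A\cup\{a\}}\,.
\end{equation}

If $W$ and $W'$ are i.i.d., their variance equals each of $\frac12\bE[(W-W')^2]$, $\bE[W^2]-(\bE W)^2$, and $\bE[(W-\bE W)^2]$. Given $Y_{U\setminus A}$, the variables $g(Y)$ and $g(Y^A)$ are i.i.d.\ with mean $(E_Ag)(Y)$. Averaging the three formulas over $Y_{U\setminus A}$ gives
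\begin{equation}\label{eq:variance}
\Inf_g(A)=\|g\|^2-\|E_Ag\|^2=\|g-E_Ag\|^2\,.
\end{equation}

\subsection{Submodular and Monotone Set Functions}

For $f:2^U\to\bR$ and $a\notin A$, the \emph{marginal gain} of $a$ at $A$ is $f(A\cup\{a\})-f(A)$. We call $f$ \emph{monotone} if all marginal gains are non-negative. We call it \emph{submodular} if, for all $A$ and all distinct $a,b\notin A$, the gain of $a$ at $A\cup\{b\}$ is at most its gain at $A$. Both conditions consist of non-strict linear inequalities, so they are preserved by non-negative linear combinations and by pointwise limits.

\section{Reformulating Maximum AUC}\label{sec:maximum-auc}

The following symmetrization is folklore and also appears in~\cite{chen2021}.

\begin{proof}[Proof of Observation~\ref{obs:auc-tv}]
Write $P=P_1^A$, $Q=P_0^A$, and $D(y,z)=P(y)Q(z)-Q(y)P(z)$. For every score $\sigma$,
\begin{align*}
2\auc_\sigma(A)-1
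&=\sum_{y,z}P(y)Q(z)\sign(\sigma(y)-\sigma(z))\\
&=\frac12\sum_{y,z}D(y,z)\sign(\sigma(y)-\sigma(z))
\le\frac12\sum_{y,z}|D(y,z)|=F(A)\,,
\end{align*}
where the second equality averages the sum with its copy under $y\leftrightarrow z$. Now take $\sigma=P/(P+Q)$, with $0/0=0$. Then $D(y,z)=(P(y)+Q(y))(P(z)+Q(z))(\sigma(y)-\sigma(z))$, so equality holds.
\end{proof}

\section{Total Variation of the Commutator as an Influence}\label{sec:commutator}

We first prove the known fact that influence has diminishing returns, and then establish~\eqref{eq:main}.

\begin{lemma}[cf.\ \cite{fischer2004}]\label{lem:influence}
For every product probability measure $\mu$ and every $g:V_U\to\bR$, the set function $\Inf_g$ is monotone and submodular.
\end{lemma}

\begin{proof}
Fix $a\in U$ and put $h=g-E_ag$. By~\eqref{eq:commute} and~\eqref{eq:variance},
\[
\Inf_g(A\cup\{a\})-\Inf_g(A)=\|E_Ag\|^2-\|E_aE_Ag\|^2=\|E_Ag-E_aE_Ag\|^2=\|E_Ah\|^2\,.
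\]
This gain is non-negative. At $A\cup\{b\}$ it becomes $\|E_bE_Ah\|^2$, which is at most $\|E_Ah\|^2$ by~\eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
By~\eqref{eq:F}, each $F(A)$ is continuous in the numbers $P_0^a(v)$, so we may assume that they are all positive. Take $\mu=P_0^U$ in Section~\ref{sub:influence}, and for $y\in V_U$ define
\[
L_A(y)=\prod_{a\in A}\frac{P_1^a(y_a)}{P_0^a(y_a)}\,,\qquad L=L_U=L_{U\setminus A}\,L_A\,.
\]
Factoring $P_0^A(y)P_0^A(z)$ out of each term of~\eqref{eq:F} shows that $F(A)=\frac12\bE|L_A(Y)-L_A(Z)|$. The variable $L_{U\setminus A}(Y)$ is non-negative, is independent of $(Y_A,Z_A)$, and has mean $\sum_w P_1^{U\setminus A}(w)=1$. Therefore
\begin{equation}\label{eq:resample}
F(A)=\tfrac12\,\bE\bigl[L_{U\setminus A}(Y)\,|L_A(Y)-L_A(Z)|\bigr]=\tfrac12\,\bE\bigl|L(Y)-L(Y^A)\bigr|\,.
\end{equation}
For $u,v\ge0$, we have $|u-v|=\int_0^\infty(\indi{u>t}-\indi{v>t})^2\,dt$, since the integrand is the indicator of the interval between $u$ and $v$. With $g_t=\indi{L>t}$, equation~\eqref{eq:resample} becomes
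\[
F(A)=\int_0^\infty\tfrac12\,\bE\bigl[(g_t(Y)-g_t(Y^A))^2\bigr]\,dt=\int_0^\infty\Inf_{g_t}(A)\,dt\,.
\]
The functions $g_t$ do not depend on $A$, only finitely many of them are distinct, and $g_t=0$ for $t\ge\max L$. Thus $F$ is a finite non-negative combination of influences, and Lemma~\ref{lem:influence} finishes the proof.
\end{proof}

Theorem~\ref{thm:main} is now fully proved. We note two by-products of the argument.

\begin{remark}[General sample spaces]
The sets $V_a$ may be arbitrary measurable spaces, with $F$ defined as the total variation distance in~\eqref{eq:F}. For the continuity step, replace $P_0^a$ by $(1-\varepsilon)P_0^a+\varepsilon P_1^a$. This moves $F(A)$ by at most $2|A|\varepsilon$ and gives $P_1^a$ a bounded density with respect to $P_0^a$. Use these densities to define $L_A$. Sums become integrals, and Fubini's theorem justifies~\eqref{eq:commute} and~\eqref{eq:main}. It remains to integrate the inequalities of Lemma~\ref{lem:influence} over $t$.
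\end{remark}

\begin{remark}[Higher differences]
The operators $E_a$ are commuting orthogonal projections on $L^2(\mu)$. Hence $\Inf_g(A)=\|g\|^2-\langle g,E_Ag\rangle$, and $\Pi=E_A\prod_{b\in B}(I-E_b)$ is also an orthogonal projection. For non-empty $B\subseteq U\setminus A$, expanding this product and using~\eqref{eq:main} gives
\[
\sum_{S\subseteq B}(-1)^{|S|+1}F(A\cup S)=\int_0^\infty\langle g_t,\Pi g_t\rangle\,dt\ge0\,.
\]
By continuity, the left-hand side is non-negative without the full-support assumption as well. Monotonicity and submodularity are the cases $|B|=1$ and $|B|=2$.
\end{remark}

\section{Other Related Works}\label{sec:related}

Lemma~\ref{lem:influence} is standard. Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{fischer2004} studied the influence of a set of coordinates under the name \emph{variation}, and proved monotonicity and diminishing returns for Boolean-valued functions on product spaces. Blais, Canonne, Eden, Levi, and Ron~\cite{blais2016} used this submodularity for tolerant junta testing. The operators $E_A$ are those behind the Hoeffding, or Efron--Stein, decomposition; see~\cite[Chapter~8]{odonnell2014}. Applying a variance decomposition to threshold indicators and integrating over the threshold is also a known device. Gamboa, Klein, and Lagnoux~\cite{gamboa2015} use it to define sensitivity indices.

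For a single pair of distributions, the link between the optimal ROC curve and Gini's notion of concentration is classical; see Gasparini and Sacchetto~\cite{gasparini2023}. Our starting formula $F(A)=\frac12\bE|L_A(Y)-L_A(Z)|$ is a form of this link. Barrett, Abbey, and Clarkson~\cite{barrett1998} derived several integral formulas for the optimal AUC. One integrates the squared false positive rate over likelihood-ratio thresholds. Another integrates the squared modulus of a complex moment of the likelihood ratio against a Cauchy weight. Since moments factor over independent features, the latter formula offers a different route to Theorem~\ref{thm:main}, but that route again rests on Fourier inversion.

The step that we believe to be new is~\eqref{eq:resample}, which expresses all $2^n$ values of $F$ through one function and so connects these two lines of work.

\section{Conclusion}\label{sec:conclusion}

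We gave an elementary proof of the theorem of Chen et al.\ that the maximum AUC is monotone submodular under the \naive\ assumption. The proof shows what each half of the assumption does. Independence given $C=0$ makes the averaging operators commute, so influence is submodular. Independence given $C=1$ then makes the likelihood ratio factor, so the normalized AUC is a non-negative combination of influences.

\end{document}
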